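\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}[defn]{Remark}

\title{A short proof of the steady-state formula for Whittle's index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle's index is the standard priority rule for restless bandits, and it is most useful when it can be written down explicitly. For an indexable Markovian bandit with optimal threshold policies, Ayesta, Gupta and Verloop express the index as a ratio of differences of steady-state means, provided that this ratio is monotone in the state.

We prove their formula in a few lines, for finite and infinite transition rates alike. Monotonicity of the ratio becomes a conclusion instead of a hypothesis. Like the original statement, ours takes an indexable bandit to have an index in every state. Under the indexability criterion used in their applications, one telescoping sum gives both the existence of the index and its value. An example shows that if indexability is taken to mean only that the passive sets are nested, the formula is false.
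\end{abstract}

\textbf{keywords:} Restless bandits, Whittle index, threshold policies.

\section{Introduction}

Many Markov decision processes describe a resource that is shared among projects, or bandits, with independent dynamics. The joint state space grows exponentially with the number of bandits, so one looks for rules that examine the bandits one at a time. If a single bandit is served at each moment and the others stand still, Gittins' index gives an optimal rule of this kind \citep{GGW}.

In the restless problem of \citet{Whittle}, unserved bandits keep moving. Whittle put a price on the resource and ranked the states of each bandit by the price at which serving and not serving are equally good. This price is Whittle's index. Its definition involves a whole family of control problems, one for each price, and so it is natural to ask for a formula.

The main result of \citet[Proposition~3]{AGV} is such a formula for the average-cost criterion. Let $T_n$ and $F_n$ be the steady-state means of the cost and of the constraint function under the policy with threshold $n$. If threshold policies are optimal, the bandit is indexable, and $(T_n-T_{n-1})/(F_n-F_{n-1})$ is monotone in $n$, then this ratio is the index of state $n$. The proof there starts from the ratio. It asserts that the crossing points of consecutive cost lines lie on the lower envelope of all the lines, rules out one direction of monotonicity, and bounds the passive set from both sides. The first of these steps is left to the reader.

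In this paper we start from the index. The threshold structure orders the indices. Therefore, when the price equals the index of state $n$, thresholds $n-1$ and $n$ are both optimal, and equating their costs gives the formula (Proposition~\ref{main}). This uses no envelope, no limit, no sign condition on $F_n-F_{n-1}$ and no monotonicity of the ratio. We then turn to the existence of the index, which the original statement presupposes. It follows at once when the ratio is monotone and $F_n$ is strictly increasing, which is the setting of the applications in that paper (Proposition~\ref{verify}). It does not follow when the latter condition is replaced by nested passive sets, and the formula can then fail in every state (Proposition~\ref{counter}).

\subsection{Related literature}

Background on Markov decision processes and on bandits can be found in \citet{Puterman} and \citet{GGW}. Comparing two neighbouring thresholds is a long-standing way to find an index in particular models; see for instance \citet{Ansell} and \citet{GMA}. \citet{LAV} obtained the steady-state formula for birth-and-death bandits.

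\citet{NM06} reaches the same ratio through convex optimization and partial conservation laws, and characterizes indexability by diminishing marginal returns. Proposition~\ref{verify} is an elementary form of that idea. When all marginal workloads are positive, indexability with optimal thresholds is known to be equivalent to monotonicity of the marginal productivity index. See \citet[Theorem~1]{NM23}, and \citet{NM26} for a version on real state spaces. These theorems also prove that thresholds are optimal, which is a hypothesis here.

The fact that a threshold structure orders the indices appears in \citet[Section~5.1]{AM} and in \citet{NM26}. The former paper also derives a ratio formula for finite discounted bandits, using continuity of the value function. Thus both steps of our proof have precedents. Our observation is that together they already prove the result of \citet{AGV}, with none of the surrounding theory. That the usual definition of indexability is ambiguous under the average-cost criterion was pointed out by \citet{GGK}. Proposition~\ref{counter} shows that the ambiguity affects this formula.

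\section{Model description}

We use the model of \citet{AGV} with one-dimensional states. There are $K$ bandits, and we describe one of them, omitting its label. It has a state $m\in\{0,1,2,\dots\}$ and is either passive ($a=0$) or active ($a=1$). Each pair $(m,a)$ is of one of two kinds. In the first, the bandit moves to state $j$ at a finite rate $q^a(m,j)$ and pays $C(m,a)$ per unit of time. In the second, called an impulse, it jumps at once to state $j$ with probability $p^a(m,j)$ and pays a lump cost $L(m,j,a)$.

Each bandit also has a constraint function $f(m,a)$, which vanishes at impulses. The controller minimizes the total long-run average cost, while keeping the sum of the $K$ constraint functions at most $M$ at all times.

\section{Lagrangian relaxation and Whittle's index}

If the constraint is imposed only on average and is given a multiplier $W\in\mathbb R$, called the subsidy, then the bandits can be treated separately. A policy $\phi$ for one bandit assigns an action to each state. We admit the ergodic policies: those with a single positive recurrent class, reached from every state, and finite steady-state means. Let $T^\phi$ be the mean cost per unit of time, lump costs included, and let $F^\phi$ be the mean of $f$. The problem for one bandit is to minimize
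\begin{equation}\label{sub}
g^\phi(W):=T^\phi-WF^\phi .
\end{equation}

\subsection{Indexability and Whittle's index}

The index is defined through the actions that are \emph{optimal in a state}, for a given $W$. This term is not formalized in \citet{AGV}. We need one property of it, and only for the threshold policies of Section~\ref{sec:th}:
\begin{equation}\label{O}
\text{a policy that takes an optimal action in every state minimizes \eqref{sub}.}
\end{equation}
This is the standard property of the minimizers in the optimality equation, as recalled in Appendix~\ref{app:bellman}. It is also part of the framework of \citet[Assumption~2.1]{NM26}. Write $D(W)$ for the set of states in which the passive action is optimal.

\begin{defn}\label{def}
The bandit is \emph{indexable}, with \emph{Whittle's index} $W(\cdot)$, if
\begin{enumerate}
\item[(i)] $D(W')\subseteq D(W)$ whenever $W'<W$;
\item[(ii)] in each state $m$ there is a smallest subsidy $W(m)$ at which both actions are optimal, and below it the active action is optimal.
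\end{enumerate}
\end{defn}

Condition (i) is Definition~3.1 of \citet{AGV}. Condition (ii) is taken there to hold for every indexable bandit, in Definition~3.2 and the paragraph that follows it.

By (i), the passive action remains optimal above $W(m)$. By (ii), it is not optimal below $W(m)$. So in state $m$,
\begin{equation}\label{rule}
\text{passive is optimal if and only if } W\ge W(m),\qquad
\text{active is optimal if } W\le W(m).
\end{equation}

\section{Threshold policies}\label{sec:th}

For $n\in\{-1,0,1,\dots\}$, the threshold policy $n$ of \emph{0-1 type} is passive in the states $m\le n$ and active in the others. The policy of \emph{1-0 type} does the opposite. As in \citet[Section~4 and Appendix~A.2]{AGV}, the optimal solution of \eqref{sub} is of 0-1 type if every $D(W)$ has the form $\{m\le n(W)\}$, and of 1-0 type if every $D(W)$ has the form $\{m>n(W)\}$. We allow $n(W)=\infty$.

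Fix a type, and write $T_n$, $F_n$ and $g_n$ for the quantities of threshold policy $n$. The candidate for the index is
\begin{equation}\label{ratio}
w(n):=\frac{T_n-T_{n-1}}{F_n-F_{n-1}},\qquad n\ge0 .
\end{equation}
Throughout, this ratio is taken to be defined, that is, the threshold policies are ergodic and $F_n\ne F_{n-1}$. Subtracting two instances of \eqref{sub} gives
\begin{equation}\label{diff}
g_n(W)-g_{n-1}(W)=(F_n-F_{n-1})\,\bigl(w(n)-W\bigr).
\end{equation}

Our first result is Proposition~3 of \citet{AGV} without the hypothesis that \eqref{ratio} is monotone. All three propositions are proved in Appendix~\ref{app:proofs}.

\begin{prop}\label{main}
Let the bandit be indexable, and let the optimal solution of \eqref{sub} be of threshold type. Then $W(n)=w(n)$ for every $n$. The index is non-decreasing for the 0-1 type and non-increasing for the 1-0 type.
\end{prop}

The transition rates play no role in the proof, so impulses need no separate treatment. The proof also applies unchanged to a finite state space.

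\begin{rmk}\label{noloss}
Making \eqref{O} and Definition~\ref{def}(ii) explicit excludes no bandit for which the original conclusion is true. Take the 0-1 type, the other being symmetric. Suppose that $w$ is non-decreasing and that, for every $W$, it is optimal to activate exactly the states with $w(m)>W$. Call passive optimal when $w(m)\le W$, and active optimal when $w(m)\ge W$. Then Definition~\ref{def} holds and each $D(W)$ is an initial segment. To check \eqref{O}, let threshold $t$ take only such actions, and let $s\le t$ be the last state with $w(s)<W$, or $s=-1$ if there is none. Threshold $s$ is optimal for subsidies just below $W$, and hence at $W$, because costs are affine in the subsidy. Finally, $g_t(W)=g_s(W)$ by \eqref{diff}.
\end{rmk}

In applications one often knows only that some threshold policy minimizes \eqref{sub}, and one calls an action optimal if an optimal threshold policy takes it. \citet[Proposition~2]{AGV} then obtain indexability from strict monotonicity of $F_n$. The next result treats this situation directly, assuming neither \eqref{O} nor indexability.

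\begin{prop}\label{verify}
Suppose that for every $W$ some threshold policy of 0-1 type minimizes \eqref{sub}, that $F_n$ is strictly increasing, and that $w$ is monotone. Then $w$ is non-decreasing, and a threshold policy of this type is optimal if and only if it is passive only where $w(m)\le W$ and active only where $w(m)\ge W$. Consequently the actions of the optimal threshold policies satisfy \eqref{O}, and the bandit is indexable with index $w$.

The same holds for the 1-0 type if $F_n$ is strictly decreasing, and $w$ is then non-increasing.
\end{prop}

A bandit of 1-0 type with increasing $F_n$ falls under the first case once the names of the two actions are exchanged. Our last result shows that one cannot drop both Definition~\ref{def}(ii) and the condition on $F_n$.

\begin{prop}\label{counter}
There is a birth-and-death bandit with $f(m,a)=1-a$ such that:
\begin{enumerate}
\item[(i)] for every $W$ an optimal policy exists, and all optimal policies are threshold policies of 0-1 type;
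\item[(ii)] the set of states in which some optimal policy is passive increases with $W$;
\item[(iii)] $w$ is strictly increasing;
\item[(iv)] every state $m$ turns from active to passive at a subsidy strictly smaller than $w(m)$.
\end{enumerate}
\end{prop}

In this example two consecutive thresholds are never optimal together. The step left to the reader in \citet[Appendix~A.3]{AGV} therefore cannot be deduced from nested passive sets and a monotone ratio alone.

\section{Application: the machine repairman problem}

We illustrate Proposition~\ref{verify} with a model from \citet[Section~5.1]{AGV}, studied in discrete time by \citet{GMA}. A passive machine moves from $m$ to $m+1$ at rate $\lambda(m)>0$ and costs $c(m)$ per unit of time. We take $c$ non-decreasing and unbounded. An active machine is restored to state $0$ at rate $r>0$, at a cost $L$ per repair. Let $f(m,a)=1-a$.

Under threshold $n$, the mean length and the mean cost of a cycle between repairs are
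\[
\ell_n=\frac1r+\sum_{i=0}^n\frac1{\lambda(i)},\qquad
A_n=L+\sum_{i=0}^n\frac{c(i)}{\lambda(i)} .
\]
So $T_n=A_n/\ell_n$, the mean $F_n=1-1/(r\ell_n)$ is strictly increasing, and
\begin{equation}\label{machine}
w(n)=r\bigl(c(n)\ell_{n-1}-A_{n-1}\bigr)
=c(n)-rL+r\sum_{i=0}^{n-1}\frac{c(n)-c(i)}{\lambda(i)} .
\end{equation}
This is non-decreasing and unbounded, so by \eqref{diff} the minimum of $g_n(W)$ over $n$ is attained. Every ergodic policy has the same steady state as the threshold policy with the same first active state. Hence a threshold policy is optimal, and \eqref{machine} is Whittle's index by Proposition~\ref{verify}. This agrees with equation~(10) of \citet{AGV}.

\section{Conclusions}

If a bandit with a threshold structure has an index, then that index is the steady-state ratio \eqref{ratio}, because neighbouring thresholds tie at it. Monotonicity of the ratio is needed only to show that the index exists. For that purpose it is not enough by itself, but it suffices together with the monotonicity of $F_n$ required in Proposition~\ref{verify}.

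\appendix

\section{Proofs of the propositions}\label{app:proofs}

The three proofs are independent of one another.

\subsection{Proof of Proposition~\ref{main}}

Consider the 0-1 type. The set $D(W(n))$ contains $n$, and therefore contains every $m\le n$. By \eqref{rule}, $W(m)\le W(n)$ for these $m$, so the index is non-decreasing.

Now fix $n$ and set $W=W(n)$. By \eqref{rule}, passive is optimal in all states $m\le n$ and active is optimal in all states $m\ge n$. By \eqref{O}, thresholds $n-1$ and $n$ are both optimal. Hence $T_n-WF_n=T_{n-1}-WF_{n-1}$, that is, $W(n)=w(n)$.

For the 1-0 type, interchange ``$m\le n$'' and ``$m\ge n$'' throughout. The index is then non-increasing. \qed

\subsection{Proof of Proposition~\ref{verify}}

Summing \eqref{diff} gives
\[
g_t(W)=g_{-1}(W)+\sum_{m=0}^{t}(F_m-F_{m-1})\,\bigl(w(m)-W\bigr).
\]
For the 0-1 type, the $m$th term has the sign of $w(m)-W$. If $w$ were non-increasing, every term would be negative for $W>w(0)$, and no threshold would be optimal. So $w$ is non-decreasing, and the negative terms come first, then the zero terms, then the positive ones. Since an optimal threshold exists, there are finitely many negative terms, and $t$ is optimal exactly when the sum contains all of them and no positive term. This is the stated characterization.

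It follows that some optimal threshold is passive in $m$ if and only if $W\ge w(m)$, and some optimal threshold is active in $m$ if and only if $W\le w(m)$. This gives Definition~\ref{def} with $W(m)=w(m)$, and the characterization then gives \eqref{O} for threshold policies.

For the 1-0 type the $m$th term has the sign of $W-w(m)$, and the same argument applies to $-w$ and $-W$, with the two actions interchanged. \qed

\subsection{Proof of Proposition~\ref{counter}}

For $k\ge0$ put
\[
x_{2k-1}=\frac{k}{k+1},\quad y_{2k-1}=k,\qquad
x_{2k}=\frac{k+2}{k+3},\quad y_{2k}=k+2+\frac1{2(k+3)} .
\]
Take no impulses, and let the only transitions and the costs be
\[
q^0(m,m+1)=1-x_m,\quad q^1(m+1,m)=x_m,\quad
C(m,0)=y_m,\quad C(m,1)=y_{m-1}\qquad(m\ge0).
\]
A policy that is active in some state $m$ and passive in $m+1$ splits the state space into two closed sets, and the policy that is always passive drifts to infinity. So only threshold policies of 0-1 type can be ergodic. Threshold $-1$ is absorbed in state $0$. Threshold $n\ge0$ ends in $\{n,n+1\}$, where it pays $y_n$ per unit of time and is passive a fraction $x_n$ of the time. Thus $F_n=x_n$ and $T_n=y_n$ for all $n\ge-1$, and
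\[
w(2k)=(k+1)\bigl(k+\tfrac{13}4\bigr)\;<\;
w(2k+1)=(k+2)\bigl(k+\tfrac72\bigr)\;<\;
w(2k+2)=(k+2)\bigl(k+\tfrac{17}4\bigr).
\]
This proves (iii).

Threshold $2k$ is never optimal, since $F_{2k}=F_{2k+3}$ and $T_{2k}>T_{2k+3}$. For the odd thresholds,
\[
g_{2k+1}(W)-g_{2k-1}(W)=1-\frac{W}{s_k},\qquad s_k:=(k+1)(k+2).
\]
Hence threshold $-1$ is optimal exactly for $W\le s_0$, and threshold $2k+1$ exactly for $s_k\le W\le s_{k+1}$. This proves (i) and (ii). States $2k$ and $2k+1$ both turn passive at $s_k$, and $s_k<w(2k)<w(2k+1)$, which is (iv). \qed

\section{Optimal actions and the optimality equation}\label{app:bellman}

For completeness we recall why the usual optimal actions have property \eqref{O}. Fix $W$. For a constant $g$ and a function $h$, let
\[
\Delta(m,a)=
\begin{cases}
C(m,a)-Wf(m,a)-g+\sum_j q^a(m,j)\bigl(h(j)-h(m)\bigr)&\text{for finite rates},\\[2pt]
\sum_j p^a(m,j)\bigl(L(m,j,a)+h(j)-h(m)\bigr)&\text{for an impulse}.
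\end{cases}
\]
The optimality equation is $\min_a\Delta(m,a)=0$ for all $m$, and the optimal actions are those with $\Delta(m,a)=0$.

Given an ergodic policy $\phi$, let $\nu(m)$ be the stationary probability of $m$ if $(m,\phi(m))$ has finite rates, and the mean number of visits to $m$ per unit of time if it is an impulse. Make the usual assumption that $h$ is absolutely summable against the stationary flows. The flow into each state equals the flow out of it, so the terms in $h$ cancel and
\[
\sum_m\nu(m)\,\Delta(m,\phi(m))=g^\phi(W)-g .
\]
The left side is non-negative, and it is zero when $\phi$ takes only optimal actions. This is \eqref{O}.

\end{document}
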